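\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Predefined-time Zero-Gradient-Sum Optimization: A Short Proof and a Necessary Logarithmic Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Zhang, Guo and Zhou that their zero-gradient-sum algorithm reaches the optimizer by an assigned time whenever the coupling gain is at least $\bar\varPsi/(4\lambda_2)$. The theorem cannot be proved as stated, because it is false: the deadline is missed on a long weighted path with scalar quadratic costs. A short, self-contained proof shows that it becomes true once the gain threshold is multiplied by $1+(p/e)\ln M$, where $M$ is the number of edges and $p$ is the exponent in the algorithm. Nothing else in the statement changes. The proof applies one scalar lemma to both phases of the motion. The counterexample shows that the logarithmic term in the resulting settling-time bound is optimal up to a factor of two.
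\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed optimization, the agents of a network minimize the sum of their private costs by exchanging data with their neighbors. The zero-gradient-sum (ZGS) method of Lu and Tang \cite{LT} keeps the sum of the local gradients at zero, so that agreement implies optimality. Its initialization requirement was removed in \cite{GZZ} by means of a sliding manifold.

Several ZGS algorithms allow the user to assign a deadline $T_m$, e.g., \cite{DV,ZWCL,ZGZ}. The one due to Zhang, Guo and Zhou \cite{ZGZ} starts from arbitrary states and transmits only those states. Their main result, \cite[Theorem~1]{ZGZ}, asserts that the deadline is met whenever the coupling gain satisfies $c\ge c_0:=\bar\varPsi/(4\lambda_2)$. Here $\bar\varPsi$ bounds the local Hessians and $\lambda_2$ is the algebraic connectivity. The closest earlier analysis is that of Aldana-L\'opez \emph{et al.} \cite[Lemma~4(i), Theorem~3]{AL}, who treat the same edge feedback for scalar average consensus. In the present notation they require $c\ge Mc_0$ on a graph with $M$ edges.

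The aim of this paper is a simpler proof of \cite[Theorem~1]{ZGZ}. That aim cannot be met at the stated strength, since some dependence on the network size is unavoidable. We prove the theorem with the least possible order of dependence. Table~\ref{tab} compares the gain conditions, and the contributions are the following.

\begin{enumerate}
\item The algorithm of \cite{ZGZ} meets its deadline, under the same assumptions, if $c\ge(1+\frac pe\ln M)c_0$. The proof uses one elementary lemma twice and quotes no stability theorem. It also excludes finite escape time, which is not addressed in \cite{ZGZ}.
\item For every admissible choice of the other parameters, $c\ge c_0$ is insufficient on an explicit network. A factor of order $\ln M$ is necessary.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Gain Conditions for the Deadline $T_m$}
\label{tab}
\begin{tabular}{llll}
\toprule
Result & Problem & Threshold for $c/c_0$ & Status\\
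\midrule
\cite{AL} & Consensus & $M$ & Sufficient\\
\cite{ZGZ} & Optimization & $1$ & Insufficient\\
Theorem~\ref{upper} & Optimization & $1+(p/e)\ln M$ & Sufficient\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations and Preliminaries}

The Euclidean norm is $\|\cdot\|$, and ${\rm sig}^{\alpha}(z)$ has components $|z_l|^\alpha\,{\rm sgn}(z_l)$. An undirected graph $\mathcal G$ on $\{1,\dots,N\}$, $N\ge2$, has weights $a_{ij}=a_{ji}$, positive on edges and zero elsewhere. Its set $\mathcal E$ of unordered edges has size $M$. The second smallest eigenvalue $\lambda_2$ of its Laplacian $\mathcal L$ satisfies
\begin{equation}\label{gap}
\lambda_2\sum_i\|x_i-\bar x\|^2\le\sum_{\{i,j\}\in\mathcal E}a_{ij}\|x_i-x_j\|^2
\end{equation}
for all $x_1,\dots,x_N\in\mathbb R^n$ with mean $\bar x$.

Fix $0<p<1/2$. For $z\in\mathbb R^n$, $u\ge0$ and $r\ge1$, put
\begin{gather*}
\phi(z)=\exp(\|z\|^{2p})\,{\rm sig}^{1-2p}(z),\\
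g(u)=\exp(u^p)\,u^{1-p},\qquad \kappa(r)=1+\frac pe\ln r .
\end{gather*}
The map $\phi$ is continuous and odd, and $g$ is increasing. Since $|z_l|^{2-2p}\ge z_l^2\|z\|^{-2p}$ for $z\ne0$,
\begin{equation}\label{diss}
z^T\phi(z)\ge g(\|z\|^2).
\end{equation}

\begin{lemma}\label{clock}
Let $\tau>0$, and let $v:[t_0,\infty)\to[0,\infty)$ be continuously differentiable. Suppose that at each time there are $u_1,\dots,u_r\ge0$ with
\[
v\le\sum_{k=1}^r u_k,\qquad \dot v\le-\frac1{p\tau}\sum_{k=1}^r g(u_k).
\]
Then $v(t)=0$ for all $t\ge t_0+\kappa(r)\tau$.
\end{lemma}

\begin{IEEEproof}
Write $g(u)=u/\rho(p\ln u)$, where $\rho(y)=\exp(y-e^y)$. The function $\rho$ has integral $1$ over $\mathbb R$, increases up to $\rho(0)=1/e$, and then decreases. The graph of
\[
R(y)=\max_{0\le h\le p\ln r}\rho(y-h)
\]
is that of $\rho$ with a flat piece of length $p\ln r$ inserted at the peak. Hence $\int_{\mathbb R}R=\kappa(r)$.

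At a time with $v>0$, put $y=p\ln v$ and $\theta_k=u_k/\sum_j u_j$, omitting zero terms. Then $u_k\ge\theta_kv$. As $1/\rho(y)=\exp(e^y-y)$ is convex, Jensen's inequality gives
\begin{align*}
-\tau\dot y&\ge\frac1v\sum_k g(\theta_kv)=\sum_k\frac{\theta_k}{\rho(y+p\ln\theta_k)}\\
&\ge\frac1{\rho\big(y+p\sum_k\theta_k\ln\theta_k\big)}\ge\frac1{R(y)}.
\end{align*}
The last step is the entropy bound $0\le-\sum_k\theta_k\ln\theta_k\le\ln r$. If $v(t)>0$, then $v>0$ on $[t_0,t]$, because $v$ is nonincreasing. Integrating $1\le-\tau R(y)\dot y$ over this interval yields $t-t_0<\tau\int_{\mathbb R}R=\kappa(r)\tau$.
\end{IEEEproof}

\begin{remark}
The case $r=1$ is the known predefined-time criterion of \cite{ST}, used as \cite[Lemma~3]{ZGZ}. Reading a settling time as the integral of a probability density is also a known device \cite{AL2}. The addition here is to average in the variable $\ln u$, where splitting $v$ into $r$ parts costs only a shift by the entropy of the split.
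\end{remark}

\section{Problem Formulation}

Agent $i$ holds a state $x_i\in\mathbb R^n$ and a cost $f_i:\mathbb R^n\to\mathbb R$. The agents seek the minimizer of $F=\sum_i f_i$ under the hypotheses of \cite{ZGZ}.

\begin{assumption}\label{A1}
The agents communicate over a connected undirected graph $\mathcal G$.
\end{assumption}

\begin{assumption}\label{A2}
Each $f_i$ is of class $C^2$, and $\psi_iI\le\nabla^2f_i\le\varPsi_iI$ on $\mathbb R^n$ for some constants $\psi_i,\varPsi_i>0$.
\end{assumption}

Thus $\lambda_2>0$, and $F$ has a unique minimizer $x^*$. Put $\bar\varPsi=\max_i\varPsi_i$ and $c_0=\bar\varPsi/(4\lambda_2)$. By Taylor's formula, the remainder $D_i(z,x)=f_i(z)-f_i(x)-\nabla f_i(x)^T(z-x)$ satisfies
\begin{equation}\label{taylor}
\frac{\psi_i}2\|z-x\|^2\le D_i(z,x)\le\frac{\bar\varPsi}2\|z-x\|^2 .
\end{equation}

\begin{definition}
The settling time $T^*$ of a trajectory is the infimum of all $T\ge0$ such that $x_i(t)=x^*$ for every $i$ and every $t\ge T$.
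\end{definition}

\section{Main Results}

\subsection{Predefined-time Convergence}

Given $0<\eta<1$, $T_m>0$ and $c>0$, set
\[
K=\frac{2c}{p(1-\eta)T_m},\qquad \phi_{ij}(z)=\sqrt{a_{ij}}\,\phi(\sqrt{a_{ij}}\,z).
\]
Expanded, $\phi_{ij}(z)=\exp((a_{ij}\|z\|^2)^p)\,a_{ij}^{1-p}\,{\rm sig}^{1-2p}(z)$. The algorithm \cite[Eq.~(3)]{ZGZ} is therefore
\begin{subequations}\label{alg}
\begin{align}
\nabla^2f_i(x_i)\,\dot x_i&=-\frac{\phi(s_i)}{2p\eta T_m}-K\sum_j\phi_{ij}(x_i-x_j),\label{algx}\\
s_i&=\nabla f_i(x_i)+K\!\int_0^t\!\sum_j\phi_{ij}(x_i-x_j)\,dt'.\label{algs}
\end{align}
\end{subequations}
Given \eqref{algx}, equation \eqref{algs} is equivalent to
\begin{equation}\label{sdot}
\dot s_i=-\frac{\phi(s_i)}{2p\eta T_m},\qquad s_i(0)=\nabla f_i(x_i(0)).
\end{equation}
So $(x,s)$ obeys a differential equation with continuous right-hand side, and solutions exist locally. Below, a solution means any maximal one; uniqueness is not needed.

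\begin{theorem}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0<\eta<1$, $0<p<1/2$, $T_m>0$ and $c>0$. From any initial states, every solution of \eqref{alg} exists for all $t\ge0$ and satisfies
\begin{equation}\label{bound}
T^*\le\eta T_m+\Big(1+\frac pe\ln M\Big)\frac{c_0}{c}\,(1-\eta)T_m .
\end{equation}
In particular, $T^*\le T_m$ whenever $c\ge(1+\frac pe\ln M)c_0$.
\end{theorem}

\begin{IEEEproof}
Let $V=\sum_iD_i(x^*,x_i)$ and $u_{ij}=a_{ij}\|x_i-x_j\|^2$. Pairing the two ends of each edge and using \eqref{diss}, we get
\begin{align}
\dot V&=\sum_i(x_i-x^*)^T\nabla^2f_i(x_i)\,\dot x_i\notag\\
&\le\sum_i(x_i-x^*)^T\dot s_i-K\sum_{\mathcal E}g(u_{ij}).\label{Vdot}
\end{align}

\textbf{Step 1 (reaching phase):} By \eqref{sdot} and \eqref{diss},
\begin{equation}\label{snorm}
\frac{d}{dt}\|s_i\|^2\le-\frac{g(\|s_i\|^2)}{p\eta T_m}.
\end{equation}
Hence $s_i$ and $\dot s_i$ are bounded. Then \eqref{Vdot} and \eqref{taylor} give $\dot V\le C(1+V)$ for a constant $C$. So $x$ is bounded on bounded intervals, and the solution is global. Lemma~\ref{clock} with $r=1$, applied to \eqref{snorm}, gives $s_i=0$ for $t\ge\eta T_m$.

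\textbf{Step 2 (sliding phase):} Let $t\ge\eta T_m$. Summing \eqref{algs} over $i$ cancels the edge terms, so $\sum_i\nabla f_i(x_i)=0$. The function $z\mapsto\sum_iD_i(z,x_i)$ therefore differs from $F$ by a constant and is smallest at $x^*$. By \eqref{taylor} and \eqref{gap},
\begin{equation}\label{Vup}
V\le\sum_iD_i(\bar x,x_i)\le\frac{\bar\varPsi}{2\lambda_2}\sum_{\mathcal E}u_{ij}.
\end{equation}
Since $\dot s_i=0$, inequalities \eqref{Vup} and \eqref{Vdot} are the hypotheses of Lemma~\ref{clock} with $v=2\lambda_2V/\bar\varPsi$, $r=M$ and $\tau=(c_0/c)(1-\eta)T_m$. Thus $V=0$ for $t\ge\eta T_m+\kappa(M)\tau$, and then every $x_i$ equals $x^*$ by \eqref{taylor}.
\end{IEEEproof}

\begin{remark}
The function $V$ and the comparison with $\bar x$ in \eqref{Vup} are due to Lu and Tang \cite{LT}. The two phases and the dissipation estimates follow \cite{ZGZ}. Lemma~\ref{clock} replaces the three lemmas of \cite{ZGZ} and its chain of estimates (17)--(22).
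\end{remark}

\begin{remark}[The Gap in the Original Proof]
Inequality (17) of \cite{ZGZ} states that the mean of the numbers $g(u_{ij})$ is at least $g$ of the mean of the $u_{ij}$. The reason given is that $z\mapsto g(z^2)$ is convex, but the step needs convexity of $g$ itself. In fact $g''(u)\sim-p(1-p)u^{-1-p}$ as $u\downarrow0$, so the inequality is strictly reversed when the $u_{ij}$ are small and not all equal. The next subsection shows that no other argument can close this gap.
\end{remark}

\subsection{Necessity of the Logarithmic Factor}

The exponential feedback is fast only when neighbors disagree strongly. A large network can hold a large error while every $u_{ij}$ equals $1$, and the error then decays at bounded speed. To make this precise, take $n=1$, let $\mathcal G$ be the path $1,2,\dots,N$, and set
\begin{equation}\label{example}
\begin{gathered}
a_{i,i+1}=i^2,\qquad b_i=\sum_{k=i}^N\frac1k,\\
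f_i(z)=\tfrac12(z-b_i)^2,\qquad x_i(0)=b_i .
\end{gathered}
\end{equation}
Assumptions \ref{A1} and \ref{A2} hold with $\bar\varPsi=1$. The optimizer is $x^*=\frac1N\sum_ib_i=1$, whereas $b_1$ is the harmonic number $H_N>\ln N$.

\begin{theorem}\label{lower}
The instance \eqref{example} has $c_0\le1$. For all $0<\eta<1$, $0<p<1/2$, $T_m>0$ and $c>0$, every solution of \eqref{alg} on this instance satisfies
\begin{equation}\label{lowerbound}
T^*\ge\frac p{2e}\,(H_N-1)\,\frac{(1-\eta)T_m}{c}.
\end{equation}
In particular, if $H_N>1+2e/(p(1-\eta))$, then $T^*>T_m$ for every $c\in[c_0,1]$. Hence \cite[Theorem~1]{ZGZ} is false.
\end{theorem}

\begin{IEEEproof}
\textbf{Step 1 (connectivity):} This is a form of Hardy's inequality \cite[Ch.~IX]{HLP}. Let $\xi\in\mathbb R^N$ be nonzero with zero sum, and put $z_i=\xi_i-\xi_N$. Then $z_N=0$ and $\|z\|^2=\|\xi\|^2+N\xi_N^2$. Summation by parts and the Cauchy--Schwarz inequality give
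\[
\|z\|^2=\sum_{i=1}^{N-1}i(z_i-z_{i+1})(z_i+z_{i+1})\le2\|z\|\sqrt{\xi^T\mathcal L\xi}.
\]
So $\|\xi\|^2\le\|z\|^2\le4\,\xi^T\mathcal L\xi$. Thus $\lambda_2\ge1/4$ and $c_0\le1$.

\textbf{Step 2 (speed limit):} Since $s_i(0)=0$, inequality \eqref{snorm} forces $s_i\equiv0$. Therefore $\dot x_i=-K\sum_j\phi_{ij}(x_i-x_j)$. We have $\phi_{i,i+1}(b_i-b_{i+1})=i\,\phi(1)=ei$, and so
\[
\sum_j\phi_{ij}(b_i-b_j)=
\begin{cases}e,&i<N,\\-e(N-1),&i=N.\end{cases}
\]
Now apply the usual comparison argument to the locally Lipschitz function $w=\min_i(x_i-b_i)$. At almost every time, $\dot w=\dot x_i$ for an index $i$ attaining the minimum. For this index, $x_i-x_j\le b_i-b_j$ for all $j$. Each $\phi_{ij}$ is nondecreasing, so
\[
\dot w\ge-K\sum_j\phi_{ij}(b_i-b_j)\ge-eK.
\]
As $w(0)=0$, it follows that
\begin{equation}\label{speed}
x_1(t)\ge H_N-eKt\qquad(t\ge0).
\end{equation}
Thus $x_1(t)=x^*=1$ requires $t\ge(H_N-1)/(eK)$, which is \eqref{lowerbound}.
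\end{IEEEproof}

\begin{remark}[Sharpness]
In \eqref{example}, $H_N>\ln M$ and $c_0\le1$. Hence
\[
T^*\ge\frac p{2e}(\ln M-1)\frac{c_0}{c}(1-\eta)T_m .
\]
Letting $N\to\infty$ with $c/c_0$ fixed shows that the coefficient $p/e$ in \eqref{bound} cannot be lowered below $p/(2e)$. Likewise, meeting the deadline on these paths requires $c/c_0\ge\frac{p(1-\eta)}{2e}(\ln M-1)$.
\end{remark}

\begin{remark}[Unit Weights]
Unequal weights are not the cause of the failure. There are constants $d\ge3$ and $\lambda>0$ and arbitrarily large $d$-regular graphs with unit weights and $\lambda_2\ge\lambda$ \cite{HLW}. On such a graph take $c=1/(4\lambda)\ge c_0$. Use the costs and initial states of \eqref{example}, with $b_i$ now the distance from node $1$ to node $i$. Then $|\sum_j\phi_{ij}(b_i-b_j)|\le ed$, and Step~2, applied to $x$ and to $-x$, gives $|x_i(t)-b_i|\le edKt$. Since $b_1=0$ and $\max_ib_i\ge\log_dN-1$, agreement takes time at least $(\log_dN-1)/(2edK)$, which is unbounded.
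\end{remark}

\section{Numerical Illustration}

The following values come from the bounds above, not from simulation. In \eqref{example}, take $p=0.4$, $\eta=0.1$, $c=1$ and $N=10^7$. All hypotheses of \cite[Theorem~1]{ZGZ} hold. However, $H_N>16.69$ and $eKT_m=2e/0.36<15.11$. So \eqref{speed} gives $x_1(T_m)>1.5$, while $x^*=1$.

On small networks the correction is mild. The time-invariant experiments in \cite{ZGZ} use $p=0.3$ with $6$ and $60$ agents. For every connected graph of these sizes, $\kappa(M)$ is below $1.30$ and $1.83$, respectively.

\section{Conclusion}

The gain condition $c\ge\bar\varPsi/(4\lambda_2)$ makes the algorithm of \cite{ZGZ} converge exactly, in a time bounded independently of the initial states, but not always by the assigned deadline. Multiplying the threshold by $1+(p/e)\ln M$ restores the deadline through two applications of one scalar lemma, and the logarithmic order is best possible. The optimal constant, and the smallest network on which the original condition fails, are not determined here. The time-varying extension in \cite{ZGZ} is not treated.

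\end{document}
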